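# How Far Initialization Can Delay the Onset of Finite-Width Effects in Lazy Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of width $N$ follows the learning curve of its infinite-width limit only up to a critical sample size $P^*$. Atanasov et al. (2022) measured $P^*\sim\sqrt N$ for polynomial regression and traced it to the randomness of the initial weights. We determine how far a better choice of weights can move this transition. We study bias-free two-layer ReLU networks that learn an even-degree Gegenbauer polynomial of a random direction, from noiseless uniform samples on the sphere in fixed dimension $D=d+1$. We allow every data-independent initialization whose tangent kernel is uniformly within $N^{-1/2+o(1)}$ of the infinite-width kernel.

For $D\ge6$, we prove that the linearized interpolant has error at least $cN^{-1-1/d}$ over a range of sample sizes that extends polynomially beyond $\sqrt N$. This forces $P^*\lesssim\sqrt N$ up to logarithms. A stratified initialization attains both bounds up to logarithms. For $D\ge8$, under a mild further condition on the weights, the same ceiling holds for the nonlinear network trained by gradient flow at any fixed output scale.

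## 1 Introduction

The neural tangent kernel (NTK) describes a lazily trained network exactly at infinite width (Jacot et al., 2018; Chizat et al., 2019). To use this description at width $N$, one needs to know the sample size $P$ at which it fails. Atanasov, Bordelon, Sainathan and Pehlevan (2022) found that it fails early, near $P\sim\sqrt N$, for polynomial regression on the sphere. They explained this by comparing an infinite-width error $P^{-2}$ with an initialization variance $1/N$.

That explanation suggests a remedy. If variance over initializations causes the transition, one could reduce it with antithetic, orthogonal or quasi-Monte Carlo weights. Deterministic weights would remove it altogether. One might then hope to follow the infinite-width curve until $P$ approaches the number of parameters.

We show that this hope fails for bias-free two-layer ReLU networks with even-degree targets on $\mathbb S^d\subset\mathbb R^D$. Call an initialization *faithful* if its tangent kernel is uniformly accurate at the Monte Carlo rate or better. Put $b=1+1/d$, so that the infinite-width error is $P^{-2b}$ up to logarithms. We prove the following:

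- For every faithful initialization, the linearized interpolant has error at least $cN^{-b}$ when $P\le N^{d/(d+4)-\varepsilon}$. For $D\ge6$ this range passes $\sqrt N$, so the transition occurs by $\sqrt N$, up to logarithms.
- For $D\ge3$, a stratified initialization gives the linearized interpolant the learning curve $P^{-2b}+N^{-b}$, up to logarithms, when $P\le N^{1/b-\varepsilon}$. Its error is $1+o(1)$ times the infinite-width error until $P=\sqrt N/\log^2N$.
- For $D\ge8$ and suitably spread weights, the floor also holds for the nonlinear network at any fixed output scale, over a polynomial range of $P$ starting at $\sqrt N$.
- In the range of the first item, averaging $E\le N^{O(1)}$ faithful linearized networks leaves an error of at least $c(NE)^{-b}$, however their initializations are coordinated.

The exponent $1/2$ is therefore the exact optimum over faithful initializations in every dimension $D\ge6$. The floor is caused by training. The stratified network can represent the target with error $O(N^{-1-3/d})$, but lazy training does not find that representation.

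### 1.1 Related Works

For independent random features, Rudi and Rosasco (2017) give widths that suffice to retain the kernel learning rate. Defilippis et al. (2024) derive sharp deterministic equivalents under a concentration assumption on the eigenfunctions. For our spectrum their formulas predict $P^{-2b}+P^{1-b}/N$, whose two terms cross slightly before $\sqrt N$. Quasi-Monte Carlo features can lower the required width (Avron et al., 2016; Huang and Huang, 2025). These works analyze particular sampling schemes. We know of no earlier sharp limit on the onset that holds over all faithful initializations.

The infinite-width rate is known. It follows from superconvergence (Schaback, 1999), and Long et al. (2024) establish such rates and their saturation for noiseless random samples. We include a short proof because we need its intermediate estimates.

The closest lower bounds concern approximation. With quasi-uniform neurons, the best squared error for a smooth even target has order $N^{-1-3/d}$ (Liu et al., 2025; Mao and Xu, 2025). The same exponent appears in the zonotope bound of Bourgain et al. (1989). Such bounds only give $P^*\lesssim N^{1/2+1/D}$, up to logarithms. Our floor is larger by a factor $N^{2/d}$, which is what the sharp exponent requires.

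The rate $N^{-b}$ is the squared optimal $L^2$ discrepancy of $N$ points on the sphere, and stratified sampling is the classical way to approach it (Beck, 1984). Test functions that vanish at the nodes go back to Bakhvalov (1959). Our main step shows that fitting $P$ coefficients to the data cannot remove this discrepancy. We also use the random submatrix method of Rudelson and Vershynin (2007) and the activation counting of Du et al. (2019).

## 2 Problem Setup and Notation

Fix $D=d+1\ge3$ and an even $k\ge2$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform probability measure $dx$ on $\mathbb S^d$. The inputs $X=(x_1,\dots,x_P)$, with $P\ge2$, are independent and uniform, and $\|f\|_X^2=P^{-1}\sum_\mu f(x_\mu)^2$.

The target is the Gegenbauer polynomial $y_\beta(x)=Q_k(\beta\cdot x)$, normalized so that $\|y_\beta\|=1$. Here $\beta$ is an independent uniform unit vector. If training on $y_\beta$ returns $f_\beta$, the generalization error is
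$$E_g(f)=\mathbb E_\beta\|f_\beta-y_\beta\|^2 .$$
We often drop the index $\beta$. Odd degrees are degenerate for this architecture: degree one is represented exactly by two neurons, and higher odd degrees are orthogonal to every network.

An initialization is any list $(a_i,w_i)_{i\le N}$ with $a_i\in\mathbb R$ and $w_i\in\mathbb R^D\setminus\{0\}$, chosen independently of $X$ and $\beta$. Let $\varphi$ be the ReLU and $\alpha$ the output scale. We write the change in the weights as $\theta/\alpha$, with $\theta=(c_i,v_i)_{i\le N}$. The centered network and its linearization are
$$F_\theta(x)=\frac{\alpha}{\sqrt N}\sum_i\Big[\big(a_i+\tfrac{c_i}\alpha\big)\varphi\big((w_i+\tfrac{v_i}\alpha)\cdot x\big)-a_i\varphi(w_i\cdot x)\Big],$$
$$f_\theta(x)=\theta\cdot\Phi(x)=\frac1{\sqrt N}\sum_i\Big[c_i\varphi(w_i\cdot x)+a_i\mathbf 1\{w_i\cdot x>0\}\,v_i\cdot x\Big].$$

The empirical NTK is $K_N(x,x')=\Phi(x)\cdot\Phi(x')$. Its expectation under standard Gaussian weights is $K$. We put $\Delta=K_N-K$ and $\eta=\sup|\Delta|$. A kernel also denotes its integral operator and its bilinear form on measures, and $K(X)$ is the Gram matrix.

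Let $\hat f_N$ be the least-squares fit $f_\theta$ with the smallest Euclidean norm $|\theta|$. Let $\hat f_\infty$ be the $K$-interpolant, and put $E_g^\infty=E_g(\hat f_\infty)$.

**Definition.** A sequence of initializations is *faithful* if $\eta\le N^{-1/2+o(1)}$. It is *spread* if $\max_i(|a_i|+|w_i|)\le N^{o(1)}$ and
$$\frac1N\sum_i\frac{\mathbf 1\{|w_i\cdot x|\le t\}}{|w_i|}\le N^{o(1)}\,t\qquad\text{for all }x\in\mathbb S^d,\ t\ge N^{-1/2}.$$

For a random scheme we condition on the weights. Independent Gaussian weights have both properties with high probability, by the maximal inequality for VC-type classes with square-integrable envelopes (van der Vaart and Wellner, 1996, Theorem 2.14.1). So do antithetic and blockwise orthogonal Gaussian weights, since they split into boundedly many i.i.d. subsequences.

Limits are taken as $N\to\infty$ with $P=P(N)$, and "with high probability" means with probability tending to one. Constants do not depend on $N$, $P$ or $\beta$. The notation $\tilde O$ hides factors $N^{o(1)}$.

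## 3 Main Results

Our benchmark is the infinite-width learning curve
$$cP^{-2b}\le E_g^\infty\le C(\log P/P)^{2b}.\tag{1}$$
The lower bound holds for every $X$. The upper bound holds with probability tending to one as $P\to\infty$ (Appendix A).

### 3.1 Every faithful initialization has an error floor

**Theorem 1.** There is $c=c(d,k)>0$ with the following property. Fix $\varepsilon>0$ and a faithful initialization. With high probability,
$$E_g\ge cN^{-b}$$
for each of these predictors:

- **(a)** The ridge estimator minimizing $\|f_\theta-y\|_X^2+\lambda|\theta|^2$, for any $\lambda\ge N^{-1+\varepsilon}$ and any $P$.
- **(b)** The interpolant $\hat f_N$, for $P\le N^{d/(d+4)-\varepsilon}$.
- **(c)** The limit of gradient flow on $\frac12\|F_\theta-y\|_X^2$ from $\theta=0$. Here we assume that $D\ge8$, the initialization is spread, $\alpha$ is bounded away from zero, and $\sqrt N\le P\le N^{2d/(3d+6)-\varepsilon}$. The limit exists and interpolates the data.

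In cases (a) and (b), the average of the predictors of $E\le N^{O(1)}$ uniformly faithful networks has $E_g\ge c(NE)^{-b}$ with high probability.

### 3.2 Stratified initialization reaches the floor

Partition $\mathbb S^d$ into $N$ cells of equal area and diameter $O(N^{-1/d})$ (Feige and Schechtman, 2002). Draw $u_i$ uniformly from cell $i$, independently over $i$. The *stratified initialization* is $w_i=\sqrt D\,u_i$ with $a_i=\pm1$. It satisfies $\mathbb EK_N=K$.

**Theorem 2.** Let $D\ge3$ and $\varepsilon>0$. The stratified initialization is faithful with high probability, and:

- **(a)** If $P\le\sqrt N/\log^2N$, then $E_g(\hat f_N)/E_g^\infty\to1$ in probability.
- **(b)** If $P\le N^{1/b-\varepsilon}$, then with high probability $E_g(\hat f_N)$ is within a factor $(\log N)^{C}$ of $P^{-2b}+N^{-b}$.

In this range, and up to logarithms, the best faithful network performs like an infinite-width network given $\min(P,\sqrt N)$ samples.

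### 3.3 The optimal onset is the square root of the width

**Corollary 3.** Let the initialization be faithful, and suppose $P/(\sqrt N\log N)\to\infty$. Then $E_g/E_g^\infty\to\infty$ in probability in the settings of Theorem 1(b) and (c). If $D\ge8$, this holds for $\hat f_N$ with no upper limit on $P$.

*Proof.* By (1), $E_g^\infty=o(N^{-b})$ with high probability, which gives the first claim.

For $P>N^{d/(d+4)-\varepsilon}$ we use the approximation bound $E_g\ge cN^{-1-3/d}$, which holds for all weights (Appendix A). It dominates (1) for small $\varepsilon$ provided that $2d(d+1)>(d+3)(d+4)$. This is true for $d\ge7$. ∎

All three results cover $D=10$, the dimension of the main experiments of Atanasov et al. (2022).

## 4 Neurons as Quadrature Nodes

The square root has a simple origin. The samples act as quadrature nodes for functions with $D$ derivatives, which gives squared error $P^{-2D/d}$. The neurons act as nodes for functions with $D/2$ derivatives, which gives $N^{-D/d}$. These agree at $P=\sqrt N$. This section proves the lower bound for the neurons.

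### 4.1 Passing from inputs to weights

Put $s=D/2$ and $(R\xi)(w)=\int\varphi(w\cdot x)\xi(x)\,dx$. The operator $R$ multiplies spherical harmonics of degree $\ell$ by a number $r_\ell$. It is known that $r_0,r_1\ne0$, that $r_\ell=0$ for odd $\ell\ge3$, and that
$$|r_\ell|=c_d\,\frac{\Gamma(\frac{\ell-1}2)}{\Gamma(\frac{\ell+d+2}2)}\asymp\ell^{-s-1}\qquad(\ell\ge2\text{ even})\tag{2}$$
(Bach, 2017, Appendix D.2).

Extend a function $G$ on the sphere to be positively homogeneous of degree one, and define the parameter vector
$$[G]=N^{-1/2}\big(G(w_i),\,a_i\nabla_{\mathbb R^D}G(w_i)\big)_{i\le N}.$$
Then $\int\Phi\,\xi\,dx=[R\xi]$. Hence
$$\langle f_\theta,\xi\rangle=\theta\cdot[R\xi],\qquad K_N\xi=f_{[R\xi]}.\tag{3}$$
Write $u_i=w_i/|w_i|$, $p_i=(|w_i|^2+a_i^2)/N$ and $q_i=a_i^2/N$, and let $\nabla$ be the spherical gradient. Separating radial and tangential derivatives gives
$$[G]\cdot[H]=\sum_i\big(p_i\,GH+q_i\,\nabla G\cdot\nabla H\big)(u_i).\tag{4}$$

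Taking Gaussian expectations shows that $K$ has eigenvalues $\lambda_\ell=r_\ell^2\big(D+1+\ell(\ell+d-1)\big)$. Let $\|\cdot\|_K$ be its RKHS norm. For even functions $G$ we then have
$$\|R^{-1}G\|\asymp\|G\|_{H^{s+1}},\qquad\|K^{-1}G\|\asymp\|G\|_{H^{2s}},\qquad\|G\|_K\asymp\|G\|_{H^s}.$$

Put $g=y/\lambda_k$ and $\theta^\infty=[Rg]=(r_k/\lambda_k)[y]$. This is the displacement that the infinite-width theory assigns to the given neurons at infinite sample size. By (3),
$$f_{\theta^\infty}=y+\Delta g,\qquad\sup|\Delta g|\le C\eta.\tag{5}$$

We also need cutoff functions. Given $n$ points and a fixed $\vartheta\in(0,1)$, there is an even smooth $\zeta:\mathbb S^d\to[0,1]$ that vanishes near all the points and satisfies
$$\int\zeta\ge1-\vartheta,\qquad\|\zeta\|_{C^t}+\|\zeta\|_{H^t}\le C_t\,n^{t/d}\quad(t\ge0).\tag{6}$$
To construct it, remove caps of radius $2\varrho$ around the points and their antipodes, where $\varrho=c(\vartheta/n)^{1/d}$. Then mollify the indicator of the remaining set at scale $\varrho$.

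### 4.2 Explaining the error floor

The next lemma says that a fit of nearly the infinite-width norm cannot beat the floor. The training set plays no role in it.

**Lemma 4.** Fix $c_0\in(0,1/2]$ and suppose $\eta\le N^{-c_0}$. Let $F_\beta\in L^2$ and $\theta_\beta$ be measurable in $\beta$. Suppose that for all $\beta$ and all smooth $\xi$,
$$|\theta_\beta|\le|\theta^\infty_\beta|+N^{-c_0},\qquad|\langle F_\beta-f_{\theta_\beta},\xi\rangle|\le N^{-1/d-c_0}\|R\xi\|_{C^2}.\tag{7}$$
Then $E_g(F)\ge c(d,k)\,N^{-b}$ for large $N$.

*Proof.* Put $\kappa=k(k+d-1)/d$. By rotation invariance, at every point of the sphere,
$$\mathbb E_\beta\,y^2=1,\qquad\mathbb E_\beta\,\nabla y\otimes\nabla y=\kappa\,\mathrm{Id}.\tag{8}$$
Evaluating $\langle1,K_N1\rangle$ and $\mathbb E_\beta\langle y,K_Ny\rangle$ with (3) and (4) gives
$$\sum_i p_i=D+1+O(\eta),\qquad\sum_i q_i=1+O(\eta).$$
In particular $|[G]|\lesssim\|G\|_{C^1}$ for every $G$.

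*Step 1: the neurons move almost as prescribed.* We may assume $E_g(F)\le N^{-b}$. By (3) and (5),
$$(\theta-\theta^\infty)\cdot\theta^\infty=\langle f_\theta-F,g\rangle+\langle F-y,g\rangle-\langle\Delta g,g\rangle .$$
The absolute value of the right side has mean $O(N^{-c_0})$. Together with (7), this gives
$$\mathbb E_\beta|\theta-\theta^\infty|^2=\mathbb E_\beta\big[|\theta|^2-|\theta^\infty|^2-2(\theta-\theta^\infty)\cdot\theta^\infty\big]\lesssim N^{-c_0}.\tag{9}$$

*Step 2: a vector field that expands at every neuron.* Take $\zeta$ from (6) for the points $u_i$, with $\vartheta=1/2$. Let $\omega$ be the mean-zero solution of
$$\operatorname{div}\nabla\omega=1-\zeta\Big/\!\int\zeta .$$
Then $\omega$ is even, and $\operatorname{div}\nabla\omega(u_i)=1$ for every $i$. Define the even functions
$$\Psi_\beta=\nabla\omega\cdot\nabla y_\beta,\qquad\xi_\beta=R^{-1}\Psi_\beta .$$
Inverting the Laplacian gains two derivatives in Sobolev spaces, and also in Hölder spaces of noninteger order. Applying (6) with $t=s$, $t=c_0/4$ and $t=1+c_0/4$ therefore gives
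$$\|\xi\|\lesssim N^{s/d}=N^{b/2},\qquad\|\Psi\|_{C^1}\lesssim N^{c_0/4},\qquad\|\Psi\|_{C^2}\lesssim N^{1/d+c_0/4}.\tag{10}$$

*Step 3: testing the error.* By (8), $\mathbb E_\beta\,y\Psi=\frac12\nabla\omega\cdot\nabla\mathbb E_\beta y^2=0$ pointwise. In particular $\mathbb E_\beta\langle y,\xi\rangle=r_k^{-1}\mathbb E_\beta\langle y,\Psi\rangle=0$. Similarly,
$$\mathbb E_\beta\,\nabla y\cdot\nabla\Psi=\mathbb E_\beta\,\nabla^2\omega(\nabla y,\nabla y)+\tfrac12\nabla\omega\cdot\nabla\,\mathbb E_\beta|\nabla y|^2=\kappa\operatorname{div}\nabla\omega .$$
All neurons thus contribute to (4) with the same sign, and
$$\mathbb E_\beta\,\theta^\infty\cdot[\Psi]=\frac{r_k\kappa}{\lambda_k}\sum_iq_i .$$
By (3),
$$\mathbb E_\beta\langle F-y,\xi\rangle=\frac{r_k\kappa}{\lambda_k}\sum_iq_i+\mathbb E_\beta(\theta-\theta^\infty)\cdot[\Psi]+\mathbb E_\beta\langle F-f_\theta,\xi\rangle .$$
The last two terms are $O(N^{-c_0/4})$ by (7), (9) and (10). So the left side tends to the nonzero constant $r_k\kappa/\lambda_k$. By Cauchy–Schwarz and (10), its absolute value is at most $CN^{b/2}E_g(F)^{1/2}$. ∎

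It remains to verify (7) for trained networks. For interpolation this requires a lower bound on $\lambda_{\min}(K_N(X))$. The entrywise estimate $\|\Delta(X)\|\le P\eta$ is useless at $P=\sqrt N$, and we cannot assume any independence among the neurons. Appendix B uses the positivity of $K_N$ to reduce the loss from $P\eta$ to about $\sqrt P\eta$. Appendix C then treats gradient flow, and Appendix D proves Theorem 2.

## 5 Conclusion

In our setting with $D\ge6$, the latest onset available to a faithful linearized network is $\sqrt N$, up to logarithms, and stratification attains it. Deterministic weights have no initialization variance, yet they obey the same ceiling. The obstruction is the discrepancy of any $N$ directions on the sphere.

Our proofs use the absence of biases and the single hidden layer. They do not cover the depth-three networks in most of the experiments of Atanasov et al. (2022). At the mean-field scale $\alpha\sim N^{-1/2}$ we have only the weaker ceiling $N^{1/2+1/D}\log N$ that comes from approximation.

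## A Standard Estimates

### A.1 Concentration and bump functions

Let $Z_1,\dots,Z_j$, with $j\le n$ and $n\ge2$, be independent positive operators on a separable Hilbert space. Suppose $\operatorname{Tr}Z_i\le\tau$ and $\|\sum\mathbb EZ_i\|\le m$. For each fixed $A$, with probability at least $1-n^{-A}$,
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le C_A\big(\sqrt{m\tau\log n}+\tau\log n\big).\tag{11}$$
This is the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). As the variance bound, take $\tau\sum\mathbb EZ_i$ plus $\tau^2$ times a rank-one projection. Its intrinsic dimension is at most $n+1$. Finite-rank approximation gives the Hilbert space case.

Let $B_\mu$ be even rescaled bumps with values in $[0,1]$ and $B_\mu(x_\mu)=1$. Suppose they are supported in disjoint caps of radii $\varrho_\mu\le1$ around $\pm x_\mu$. For integer $t\ge0$, disjointness gives $\|\sum\gamma_\mu B_\mu\|_{H^t}^2\lesssim\sum\gamma_\mu^2\varrho_\mu^{d-2t}$. Interpolation of weighted $\ell^2$ spaces extends this to $t=s$, so
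$$\Big\|\sum_\mu\gamma_\mu B_\mu\Big\|_K^2\lesssim\sum_\mu\gamma_\mu^2/\varrho_\mu .\tag{12}$$

Below we identify $\gamma\in\mathbb R^P$ with the measure $\sum\gamma_\mu\delta_{x_\mu}$, and $\xi\in L^2$ with $\xi\,dx$. For a signed measure $\nu$ we use $|\nu(f)|\le K(\nu,\nu)^{1/2}\|f\|_K$.

### A.2 Approximation lower bounds

Choose $\vartheta$ in (6) small enough that $\int y^2\zeta\ge1/2$.

First let $\zeta$ vanish at the inputs, and put $\xi=K^{-1}(y\zeta)$. Then $\xi$ is orthogonal to every $K(\cdot,x_\mu)$, while $\langle y,\xi\rangle\gtrsim1$ and $\|\xi\|\lesssim P^b$. This proves the lower bound in (1).

Next let $\zeta$ vanish near the $u_i$, and put $\xi=R^{-1}(y\zeta)$. By (3), $\xi$ is orthogonal to every $f_\theta$, while $|\langle y,\xi\rangle|\gtrsim1$ and $\|\xi\|\lesssim N^{(s+1)/d}$. Hence $\|f_\theta-y\|^2\gtrsim N^{-1-3/d}$ for all weights and all $\theta$. Taking $v_i=0$ shows that this covers every bias-free two-layer network with $O(N)$ neurons.

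### A.3 The infinite-width upper bound

Let $n\ge P$ and $\lambda=(C\log n/P)^b$, with $C$ large. Give the RKHS the squared norm $\|f\|^2+\lambda\|f\|_K^2$. By the addition theorem, every point evaluation has squared norm $\operatorname{Tr}K(K+\lambda)^{-1}\lesssim\lambda^{-1/b}$.

Apply (11) to the quadratic forms $f(x_\mu)^2/P$. With probability at least $1-1/n$, all $f$ in the RKHS satisfy
$$\|f\|^2-\|f\|_X^2\le\tfrac12\big(\|f\|^2+\lambda\|f\|_K^2\big).$$
In particular $\|f\|^2\le\lambda\|f\|_K^2$ whenever $f$ vanishes on $X$.

For $\xi\in L^2$, put $\gamma_\xi=K(X)^{-1}(K\xi)|_X$ and $\nu_\xi=\xi-\gamma_\xi$. The function $e=K\nu_\xi$ vanishes on $X$, so
$$\|e\|_K^2=K(\nu_\xi,\nu_\xi)=\langle\xi,e\rangle\le\sqrt\lambda\,\|\xi\|\,\|e\|_K.$$
Therefore
$$K(\nu_\xi,\nu_\xi)\le\lambda\|\xi\|^2,\qquad\|K\nu_\xi\|\le\lambda\|\xi\|.\tag{13}$$
Since $y-\hat f_\infty=K\nu_g$, the choice $n=P$ proves the upper bound in (1).

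## B Conditioning Without Independent Neurons

### B.1 The smallest eigenvalue

**Lemma 5.** Suppose $P\le N$ and $\eta P^{1/2+2/d}\le N^{-c_1}$ for a fixed $c_1>0$. Put $\varrho=P^{-2/d}/\log N$. Let $\Omega$ be the event that $\operatorname{dist}(x_\mu,\pm x_{\mu'})\ge3\varrho$ for all $\mu\ne\mu'$. Then $\Pr(\Omega)\to1$. For every fixed $A$ and large $N$,
$$\Pr\big(\Omega\cap\{\lambda_{\min}(K_N(X))<c\varrho\}\big)\le N^{-A}.$$

*Proof.* A union bound gives $\Pr(\Omega^c)\lesssim P^2\varrho^d\to0$. Put $\lambda=\varrho/(P\log N)$ and
$$W_N(x,x')=K_N(x,x')-\big\langle K_N(x,\cdot),(K_N+\lambda)^{-1}K_N(x',\cdot)\big\rangle .$$
Define $W$ in the same way from $K$. Then $K_N(X)\succeq W_N(X)$. As operators, both $W$ and $W_N$ lie between $0$ and $\lambda$. We will show that $W(X)\succeq c\varrho I$, and that $V=W_N-W$ satisfies $\|V(X)\|=o(\varrho)$.

Put $h_x=(K+\lambda)^{-1}K(x,\cdot)$ and $\nu_x=\delta_x-h_x$. Then
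$$K\nu_x=\lambda h_x,\qquad W(x,x')=K(\nu_x,\nu_{x'})+\lambda\langle h_x,h_{x'}\rangle.$$

*Step 1: the matrix $W(X)$.* Given $\gamma\in\mathbb R^P$, put $\xi=\sum\gamma_\mu h_{x_\mu}$ and $\nu=\gamma-\xi$. Then $\gamma^\top W(X)\gamma=K(\nu,\nu)+\lambda\|\xi\|^2$. On $\Omega$, take $f=\sum\gamma_\mu B_\mu$ with all radii equal to $\varrho$. By Cauchy–Schwarz and (12),
$$|\gamma|^4=\big(\nu(f)+\langle\xi,f\rangle\big)^2\lesssim\gamma^\top W(X)\gamma\,\big(\varrho^{-1}+\varrho^d/\lambda\big)|\gamma|^2 .$$
Since $\varrho^{d+1}\le\lambda$, we obtain $W(X)\succeq c\varrho I$.

*Step 2: the total variation $M$ of $\nu_x$ is $O(\log N)$.* The function $h_x$ is the zonal kernel with multipliers $\lambda_\ell/(\lambda_\ell+\lambda)$. Formula (2) extends the eigenvalues of even degree to a function $\Lambda(t)\asymp t^{-D}$ on $[2,\infty)$. The standard polygamma estimates give $|(\log\Lambda)^{(j)}(t)|\lesssim t^{-j}$ for $j\ge1$. Hence $m=\Lambda/(\Lambda+\lambda)$ satisfies
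$$|m^{(j)}(t)|\lesssim t^{-j}\min\{1,(\lambda t^{D})^{-1}\}.$$

The Cesàro kernels of order $d$ on $\mathbb S^d$ are uniformly bounded in $L^1$ (Dai and Xu, 2013, Section 2.4). Set $m(0)=m(1)=0$ and sum by parts $d+1$ times. The kernel with multipliers $m(\ell)$ then has $L^1$ norm at most
$$C+C\sum_{\ell\ge2}\ell^{d}\max_{[\ell,\ell+d+1]}|m^{(d+1)}|\lesssim\log N.$$
Its even part differs from $h_x$ only in degrees $0$ and $1$, which contribute $O(1)$.

*Step 3: the kernel $V$.* We have $K_N(x,\cdot)=(K_N+\lambda)h_x+\Delta\nu_x$. Substituting this in the definition of $W_N$ gives
$$V(x,x')=\Delta(\nu_x,\nu_{x'})-\big\langle\Delta\nu_x,(K_N+\lambda)^{-1}\Delta\nu_{x'}\big\rangle .$$
Also $W_N(x,\cdot)=\lambda(K_N+\lambda)^{-1}K_N(x,\cdot)$ and $W(x,\cdot)=\lambda h_x$, so
$$V(x,\cdot)=\lambda(K_N+\lambda)^{-1}\Delta\nu_x.$$
Positivity of $K_N$ gives $\|(K_N+\lambda)^{-1}\|\le1/\lambda$. Therefore
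$$\|V\|_{\rm op}\le\lambda,\qquad\sup_x\|V(x,\cdot)\|\le A_1:=M\eta,\qquad\sup|V|\le A_2:=M^2(\eta+\eta^2/\lambda).$$

*Step 4: sampling $V$.* We claim that, with probability at least $1-N^{-A}$,
$$\|V(X)\|\lesssim P\lambda+A_1\sqrt{P\log N}+A_2\log N.\tag{14}$$
Diagonal entries cost at most $A_2$. The tail of an off-diagonal sum in a Banach space is bounded, up to universal constants, by the tail of its decoupled version (de la Peña and Montgomery-Smith, 1995). It therefore suffices to bound $Z=(V(x_\mu,x'_j))_{\mu,j}$, where $X'$ is an independent copy of $X$.

Apply (11) to the operators $V(\cdot,x'_j)\otimes V(\cdot,x'_j)$. Their sum has norm $O(P\lambda^2+A_1^2\log N)$. This is also the norm of the second-moment matrix of a row of $Z$, given $X'$. By the scalar case of (11), every row has squared length $O(PA_1^2+A_2^2\log N)$.

Now condition on $X'$, replace any longer row by zero, and apply (11) to the outer products of the rows. This gives
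$$\|Z\|^2\lesssim P^2\lambda^2+PA_1^2\log N+A_2^2\log^2N,$$
which proves (14).

Finally, $P\lambda=\varrho/\log N$. The hypothesis gives $\eta\sqrt P\le\varrho N^{-c_1}\log N$, and hence $\eta^2/\lambda\le\varrho N^{-2c_1}\log^3N$. Every term in (14) is therefore $o(\varrho)$. ∎

### B.2 Proof of Theorem 1(a), (b) and the ensemble bound

We apply Lemma 4 with $F=f_\theta$, so only the first condition in (7) needs checking.

For (a), compare the ridge objective at its minimizer with its value at $\theta^\infty$. By (5),
$$|\theta|^2\le|\theta^\infty|^2+C\eta^2/\lambda\le|\theta^\infty|^2+\tilde O(N^{-\varepsilon}).$$

For (b), we have $\eta P^{1/2+2/d}=\tilde O(N^{-\varepsilon/2})$, so Lemma 5 applies. By (5), we can turn $\theta^\infty$ into an interpolant by adding a vector of length at most $C\eta\sqrt{P/\varrho}=\tilde O(N^{-\varepsilon/2})$. The minimum-norm interpolant is no longer than this one.

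For an ensemble, concatenate the $E$ initializations into one of width $NE$. Its kernel is the average of their kernels. The averaged predictor has parameter vector $(\theta^{(e)}/\sqrt E)_{e\le E}$, and $\theta^\infty$ concatenates in the same way. Lemma 5 holds for all members at once, by a union bound on the common event $\Omega$. Minkowski's inequality gives the first condition in (7), with a smaller $c_0$ because $NE\le N^{O(1)}$. Lemma 4 at width $NE$ finishes the proof. ∎

## C Gradient Flow on the Nonlinear Network

We prove Theorem 1(c). We may assume $\varepsilon<1/6$, since otherwise the range of $P$ is empty.

Give $\mathbb R^P$ the norm $\|\cdot\|_X$. Let $z=(F_\theta-y)|_X$, let $J$ be its Jacobian in $\theta$, and let $J_0\theta=f_\theta|_X$. A gradient flow is an absolutely continuous solution of $\dot\theta=-J^*z$, where $\varphi'(0)$ may take any value in $[0,1]$. We allow any selection of solutions that is measurable in $\beta$. A preactivation has zero derivative almost everywhere on its zero set, so $\dot z=-JJ^*z$ almost everywhere.

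By Lemma 5, with high probability,
$$\varkappa:=\lambda_{\min}(J_0J_0^*)\ge cP^{-1-2/d}/\log N\ge N^{-2/3+\varepsilon-o(1)}.$$
Put
$$t_0=N^{(1-\varepsilon)/2},\qquad h_1=N^{-1/2+\varepsilon/4},\qquad h_2=N^{-1/3}.$$
Let $m(t)$ be the maximum of $|c_i|+|v_i|$ over all neurons and all times up to $t$. While $m\le1$, the flow equations give
$$m(t)\le\tilde O(N^{-1/2})\int_0^t\|z\|_X .\tag{15}$$

### C.1 Stability of the Jacobian

We claim that, with high probability, for $h\in\{h_1,h_2\}$ and whenever $m\le h$,
$$\|J-J_0\|=\tilde O(h),\qquad\|JJ^*-J_0J_0^*\|=\tilde O(h).\tag{16}$$
The second bound follows from the first, because $\|J_0\|=O(1)$.

Apart from changes of activation, each row of $J$ moves by $O(h)$. Neuron $i$ can change its activation at $x_\mu$ only if it belongs to $I_\mu=\{i:|w_i\cdot x_\mu|\le Ch\}$. By the Chernoff bound, with high probability every $i$ belongs to $O(Ph/|w_i|+\log N)$ of these sets.

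Consider a parameter direction with first-layer components $v'_i$. The activation changes contribute a vector whose squared norm is at most
$$\frac{\tilde O(1)}{PN}\sum_\mu\Big(\sum_{i\in I_\mu}|v_i'|\Big)^2\le\frac{\tilde O(1)}P\sum_\mu\Big(\frac1N\sum_{i\in I_\mu}\frac1{|w_i|}\Big)\sum_{i\in I_\mu}|w_i||v'_i|^2\le\tilde O\Big(h^2+\frac hP\Big)\sum_i|v'_i|^2 .$$
The last step uses the spread condition and the count above. Since $1/P\le h$, this proves (16).

### C.2 Early training

Let $\theta^0_t$ and $z^0_t$ denote the linearized flow and its residual. Put $\Sigma=\int\Phi\Phi^\top dx$ and $\hat\Sigma=J_0^*J_0$.

The features have bounded length. Applying (11) after conjugation by $(\Sigma+\lambda')^{-1/2}$, with $\lambda'=C\log N/P$, gives $\Sigma\preceq2\hat\Sigma+\lambda'$ with high probability. Moreover $\theta^\infty=\int\Phi\,g\,dx$ is the image under $\Sigma^{1/2}$ of a vector of length at most $\|g\|$. Hence
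$$\|J_0e^{-t\hat\Sigma}\theta^\infty\|_X^2\lesssim\sup_{\tau\ge0}\tau(2\tau+\lambda')e^{-2t\tau}\lesssim t^{-2}+\lambda'/t .$$

By (5), $y|_X=J_0\theta^\infty-(\Delta g)|_X$. Both $\lambda't_0$ and $\eta t_0$ tend to zero, so $\|z^0_t\|_X\lesssim1/(1+t)$ for $t\le t_0$. The same decomposition gives
$$\theta^0_t=(I-e^{-t\hat\Sigma})\theta^\infty-\int_0^te^{-t'\hat\Sigma}J_0^*(\Delta g)|_X\,dt',\qquad|\theta^0_t|\le|\theta^\infty|+C\eta\sqrt t .$$

The two residuals satisfy
$$\frac{d}{dt}(z-z^0)=-JJ^*(z-z^0)-(JJ^*-J_0J_0^*)z^0 .$$
While $t\le t_0$ and $m\le h_1$, (16) therefore gives $\|z-z^0\|_X=\tilde O(h_1)$. Since $h_1t_0=N^{-\varepsilon/4}$, we obtain $\|z_t\|_X\lesssim1/(1+t)$. Then (15) gives $m=\tilde O(N^{-1/2})=o(h_1)$. By continuity, these bounds hold up to time $t_0$.

Integrating $\dot\theta-\dot\theta^0=-J_0^*(z-z^0)-(J-J_0)^*z$ now yields
$$|\theta_{t_0}|\le|\theta^\infty|+\tilde O(N^{-\varepsilon/4}),\qquad\|z_{t_0}\|_X\lesssim1/t_0 .$$

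### C.3 Convergence to an interpolant

While $m\le h_2$, (16) gives $\|J-J_0\|=o(\sqrt\varkappa)$. So $JJ^*\succeq\varkappa/4$, and the residual decays exponentially at this rate. By (15),
$$m\le\tilde O(N^{-1/2})\Big(1+\frac1{t_0\varkappa}\Big)=\tilde O(N^{-1/3-\varepsilon/2})=o(h_2).$$
Thus $m\le h_2$ for all time.

We also have $-\frac d{dt}\|z\|_X\ge\frac12\sqrt\varkappa\,|\dot\theta|$. The length of the path after $t_0$ is therefore $O(1/(t_0\sqrt\varkappa))=\tilde O(N^{-1/6})$. The flow converges to an interpolant that satisfies the first condition in (7).

For the second condition, put $G=R\xi$. Then
$$\langle F_\theta,\xi\rangle=\frac\alpha{\sqrt N}\sum_i\Big[\big(a_i+\tfrac{c_i}\alpha\big)G\big(w_i+\tfrac{v_i}\alpha\big)-a_iG(w_i)\Big].$$
Homogeneity gives, for all $v$,
$$|G(w+v)-G(w)-\nabla_{\mathbb R^D}G(w)\cdot v|\lesssim\|G\|_{C^2}|v|^2/|w|.$$
This follows from Taylor's theorem when $|v|\le|w|/2$, and from the Lipschitz bound otherwise. The spread condition implies $N^{-1}\sum|w_i|^{-1}=\tilde O(1)$. Subtracting (3), we obtain
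$$|\langle F_\theta-f_\theta,\xi\rangle|\le\tilde O(\sqrt N\,h_2^2)\|G\|_{C^2}=\tilde O(N^{-1/6})\|G\|_{C^2}.$$
Since $d\ge7$, we have $1/6>1/d$, and Lemma 4 applies. ∎

## D The Stratified Initialization

### D.1 Accuracy of the kernel

We first show, by the usual jittered-sampling argument, that with high probability
$$\eta\lesssim N^{-b/2}\sqrt{\log N}.\tag{17}$$
Consider a set $\{u:u\cdot x>t,\ u\cdot x'>t\}$ with $t=\pm1/N$. Its boundary meets $O(N^{1-1/d})$ cells. By Hoeffding's inequality, the fraction of the $u_i$ in this set is within $CN^{-b/2}\sqrt{\log N}$ of its measure, simultaneously for all $x,x'$ in a $1/N$-net. Every set $\{u:u\cdot x>0,\ u\cdot x'>0\}$ lies between two such sets whose measures differ by $O(1/N)$. This controls the indicator part of $K_N$.

The other summand, $D\varphi(u\cdot x)\varphi(u\cdot x')$, varies by $O(N^{-1/d})$ on each cell and is Lipschitz in $x,x'$. Hoeffding's inequality on the same net bounds its error by $CN^{-1/2-1/d}\sqrt{\log N}$. This proves (17), and hence faithfulness.

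### D.2 Stability of interpolation

Let $\varrho_\mu$ be one third of the distance from $x_\mu$ to the other inputs and their antipodes. Put $T=C\sum_\mu1/\varrho_\mu$, with $C$ the constant in (12). Since $\Pr(\varrho_\mu<t)\lesssim Pt^d$ and $d\ge2$, we have $\mathbb ET\lesssim P^b$.

For $\nu=\xi-\gamma$, test against $\sum\operatorname{sign}(\gamma_\mu)B_\mu$. By (12),
$$\|\gamma\|_1\le\|\xi\|+\sqrt{T\,K(\nu,\nu)}.\tag{18}$$

Take $n=N$ in (13), so that $\lambda=(C\log N/P)^b$, and put $L=1+\sqrt{\lambda T}$. Then $L^2=O_{\Pr}(\log^bN)$ and $\|\gamma_\xi\|_1\le L\|\xi\|$. Let $\Pi$ be the $K$-interpolation operator. For any bounded function $f$ we have $\langle\xi,\Pi f\rangle=\gamma_\xi\cdot f|_X$, so
$$\|\Pi f\|\le L\sup|f|.\tag{19}$$

### D.3 Proof of Theorem 2(a)

Taking $\xi=0$ in (18) gives $\|\gamma\|_1^2\le T\gamma^\top K(X)\gamma$, and hence $\|\gamma\|_1\le T\|K(X)\gamma\|_\infty$. In the stated range, $\eta T\le1/2$ with high probability. Then $K_N(X)\succeq K(X)/2$, so $\hat f_N=K_N\gamma$ interpolates the data.

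Since $K(X)(\gamma-\gamma_g)=-\Delta(X)\gamma$, we get $\|\gamma\|_1\le2\|\gamma_g\|_1\lesssim L$. Also $\Pi\hat f_N=\hat f_\infty$ and $\Pi K\gamma=K\gamma$, so
$$\hat f_N-\hat f_\infty=(I-\Pi)\Delta\gamma.$$
By (17) and (19), uniformly in $\beta$,
$$\|\hat f_N-\hat f_\infty\|\lesssim L^2\eta=O_{\Pr}\big(N^{-b/2}\log^{b+1/2}N\big)=o_{\Pr}(P^{-b}).$$
The lower bound in (1) completes the proof. ∎

### D.4 Proof of Theorem 2(b)

Condition on $X$. Give the pairs $\nu=\xi-\gamma$ the squared Hilbert norm
$$Q(\nu)=K(\nu,\nu)+\lambda\|\xi\|^2.$$
By (18), the squared total variation of $\nu$ is $O(T+1/\lambda)\,Q(\nu)$.

Each neuron contributes to $K_N$ a positive form of rank at most $D+1$, whose kernel is bounded by $C/N$. Its trace relative to $Q$ is therefore $O((T+1/\lambda)/N)=O_{\Pr}(N^{-\varepsilon})$. The neurons are independent, so (11) gives, with high probability,
$$|\Delta(\nu,\nu)|\le\tfrac12Q(\nu)\qquad\text{for all such }\nu.\tag{20}$$
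In particular $K_N(X)\succeq K(X)/2$.

*Upper bound.* Let $\Pi_N$ be $K_N$-interpolation. For a given $\xi$, let $\nu'=\xi-\gamma$ minimize $K_N(\nu',\nu')$ over $\gamma$. Comparing with $\nu_\xi$ and using (13) and (20), we find
$$K_N(\nu',\nu')\le2\lambda\|\xi\|^2,\qquad K(\nu',\nu')\le5\lambda\|\xi\|^2.$$
The first quantity is the quadratic form of the positive operator $(I-\Pi_N)K_N$, which therefore has norm at most $2\lambda$. The second bound and (18) give $\|\Pi_Nf\|\le3L\sup|f|$, as in (19). Writing $y=K_Ng-\Delta g$, we conclude that
$$\|y-\hat f_N\|\lesssim\lambda+L\eta .$$
This is the required upper bound.

*Lower bound.* Let $e=(\Delta g)|_X$. By (18) and (20),
$$e^\top K_N(X)^{-1}e\le2T\|e\|_\infty^2\lesssim T\eta^2,$$
which is $O(N^{-1/d})$ with high probability. So $\theta^\infty$ is polynomially close to an interpolant, and Lemma 4 gives $E_g(\hat f_N)\ge cN^{-b}$.

For $P>\sqrt N/\log^2N$, this bound is within a power of $\log N$ of $P^{-2b}+N^{-b}$. For smaller $P$, part (a) and (1) give $E_g(\hat f_N)\gtrsim P^{-2b}$. ∎
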